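# Real-time deconvolution on the nonnegative real line: the exact blind zone for flat noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Z=X+Y$, where $X$ and $Y$ are independent and nonnegative and the law of $Y$ is known. In back-calculation and in life tests, only those of the $n$ copies of $Z$ that precede the present time are seen. We determine how close to the present the law of $X$ can be recovered when the noise is flat at the origin, as are the log-normal, inverse Gamma and inverse Gaussian laws. We assume that the noise has a bounded density whose support starts at $0$, and that its Laplace transform has no zero in a right half-plane and decays regularly, faster than any power, along the boundary line. There is then a sharply delimited blind zone, whose length is an explicit logarithmic integral of the transform. We obtain the exact pointwise minimax constants for the survival function and the density over classes of integer smoothness. Under a slightly stronger flatness condition, which the three laws above satisfy, we also treat the class of all distributions. If the survival function at time $t$ must be estimated by time $t+\ell$, its minimax integrated squared risk on a bounded interval is $(\tau_n-\ell)_++o(\tau_n)$, where $\tau_n$ is the length of the zone. A data-driven estimator attains this risk.

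**Keywords.** Deconvolution. Back-calculation. Survival function estimation. Censoring. Exact minimax constant. Outer function.

**AMS Subject Classification:** 62G05, 62G20, 62N02, 30H10.

## 1. Introduction

### 1.1. Model

Consider
$$Z_i=X_i+Y_i,\qquad i=1,\dots,n, \tag{1}$$
where all the $X_i$ and $Y_i$ are independent and nonnegative. The $X_i$ have an unknown distribution function $F$ and survival function $S_X=1-F$. The $Y_i$ have a known density $g$, with Laplace transform $G(z)=\mathbb E e^{-zY}$.

Mabon (2016) motivates this model by two applications. In the first, $X$ is a time of infection and $Y$ an incubation period. In the second, they are the lifetimes of two components used in turn. In both, the sample is revealed as time passes, and the data available at time $t$ are
$$\mathcal D_t=(Z_1\wedge t,\dots,Z_n\wedge t).$$
Neither the empirical characteristic function nor the empirical Laguerre coefficients can be computed from $\mathcal D_t$. Yet, if the support of $g$ starts at $0$, Titchmarsh's convolution theorem shows that the law of $\mathcal D_t$ determines $F$ on all of $[0,t)$. This relies on nonnegativity.

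We ask how much of this identifiability survives with $n$ observations. How long must one wait before $S_X(t)$ can be estimated, and what is the error if one cannot wait?

### 1.2. Bibliographical context

Mabon (2016) estimates the density and the survival function in $\mathbb L^2$ from the complete sample, by inverting a triangular Toeplitz matrix in the Laguerre basis. Her rates require $g$ to vanish to finite order at $0$, and her Remark 3 notes that this excludes inverse Gamma noise. Monotone estimators for one-sided noise go back to Groeneboom and Wellner (1992) and van Es et al. (1998).

On the real line, optimal rates are given by Fan (1991), by Dattner et al. (2011) for distribution functions, and by Belomestny and Goldenshluger (2021) for transforms with zeros. Butucea and Tsybakov (2008) obtain exact constants for supersmooth noise. All these works use the complete sample. Abramovich et al. (2013) treat the related regression problem on a finite time interval, for kernels vanishing to finite order.

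The unreliability of back-calculation near the present has been recognized since the AIDS epidemic (Brookmeyer and Gail, 1988; Bacchetti et al., 1993). Jahja et al. (2022) develop real-time deconvolution methods for COVID-19 and evaluate them empirically as a function of the lag. The need for some future data is also familiar for Volterra equations of the first kind (Lamm, 2000). We know of no earlier sharp threshold for the lag, or exact minimax risk, in model (1) with data $\mathcal D_t$.

Several tools below are classical. The use of an outer function as a causal filter comes from Wiener (1949), and the formula for its delay is a form of the gain–phase relation of Bode (1945). Lemma 2.4 is the construction of Ingham (1934). Maximizing lower confidence bounds for a monotone function is an idea found in Dümbgen (2003). The last step of our lower bounds is the change of measure of Brown and Low (1996). The main new step is Proposition 3.1, which shows that no estimator, linear or not, can shorten the delay of the filter.

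### 1.3. General strategy

Suppose that $|G|$ behaves like $e^{-W(|\xi|)}$ at height $\xi$ on a vertical line. A sample of size $n$ allows division by $G$ up to some frequency $\eta$, and higher frequencies must be damped. A filter that uses only the past cannot damp them without delaying the low frequencies. The delay is
$$\tau(\eta)=\frac2\pi\int_\eta^\infty\frac{W(\xi)-W(\eta)}{\xi^2}\,d\xi. \tag{2}$$

For flat noise, $\tau(\eta)$ is much larger than the resolution $1/\eta$, and the filter is asymptotically a pure shift. It therefore recovers $F$ up to time $t-\tau(\eta)$.

The adjoint filter gives the converse. Any smooth profile placed on the last $\tau(\eta)$ units of time can be completed by a negligible correction that cancels its effect on $\mathcal D_t$. The correction can be confined to a bounded interval, and it is small enough to be compatible with the positivity of a density.

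### 1.4. Outline of the paper

Section 2 states the assumptions on the noise and constructs the filters. Section 3 gives the masking result and the exact pointwise risk over smoothness classes (Theorem 3.3). Section 4 gives the data-driven estimator and the exact integrated risk over all distributions (Theorem 4.1). Section 5 checks the assumptions for self-decomposable noise and computes the blind zone in examples. Section 6 discusses the limits of the results. Proofs are in Section 7, and the cited tools are in Section 8.

## 2. Statistical model and estimation procedure

### 2.1. Notations

A horizon $T>0$ is fixed. Functions on $\mathbb R^+$ are extended by zero unless stated otherwise. We write $\|\cdot\|_p$ for the $\mathbb L^p$ norm and $\mathcal Lu(z)=\int_0^\infty e^{-zx}u(x)\,dx$.

The Hardy spaces of $\{\operatorname{Re}z>0\}$ are $H^2$ and $H^\infty$. For $\Phi\in H^\infty$, the operator $\mathbf T_\Phi$ on $\mathbb L^2(\mathbb R^+)$ is defined by $\mathcal L(\mathbf T_\Phi u)=\Phi\,\mathcal Lu$. Thus $\mathbf T_G$ is convolution by $g$, whose Laguerre matrix is the one used by Mabon.

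Constants $c,C$ may depend on the noise, on $T$ and on parameters declared fixed. They do not depend on $n,\eta,\ell$ or $F$.

### 2.2. Assumptions on the noise

The first three assumptions are in force in Sections 2–4.

**(N1)** The density $g$ is bounded, its support starts at $0$, and for some $\theta>0$ the function $G$ has no zero in $\{\operatorname{Re}z\ge\theta\}$.

**(N2)** For a continuous nondecreasing $W:\mathbb R^+\to\mathbb R^+$ and all real $\xi$,
$$c\,e^{-W(|\xi|)}\le|G(\theta+i\xi)|\le C\,e^{-W(|\xi|)}.$$

**(N3)** $W(2\xi)-W(\xi)\to\infty$ as $\xi\to\infty$.

Section 4 needs slightly more than (N3).

**(N4)** $\big(W(2\xi)-W(\xi)\big)/\log\log\xi\to\infty$ as $\xi\to\infty$.

By Lemma 8.1(b), $\int_1^\infty W(\xi)\xi^{-2}d\xi<\infty$. Hence $W(\eta)=o(\eta)$, the integral (2) is finite, and
$$\tau(\eta)=\frac2\pi\int_\eta^\infty\frac{dW(\xi)}{\xi}\to0,\qquad \kappa(\eta):=\eta\,\tau(\eta)\ge\frac{W(2\eta)-W(\eta)}{\pi}\to\infty. \tag{3}$$
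We write $\tau$ and $\kappa$ when $\eta$ is understood. Summing (N3) over dyadic intervals gives, for every $p>0$,
$$e^{W(\xi)-W(\eta)}\le C_p\Big(\frac{1+\xi}{\eta}\Big)^p,\qquad 0\le\xi\le\eta. \tag{4}$$

Put $\sigma_n(\eta)=e^{W(\eta)}/\sqrt{n\eta}$. For $s\ge0$ and $n$ large, define
$$\eta_{n,s}=\text{the largest solution of }\sigma_n(\eta)=\eta^{-s},\qquad \tau_{n,s}=\tau(\eta_{n,s}). \tag{5}$$
Then $\eta_{n,s}\to\infty$, and $\eta_{n,s}=n^{o(1)}$ by (4).

### 2.3. Estimators that use only the past

Write $u_\theta(x)=e^{-\theta x}u(x)$. A real kernel $b$ on $\mathbb R^+$, depending on a large parameter $\eta$, is *admissible at frequency $\eta$* if $b_\theta\in\mathbb L^2$ and
$$|\mathcal Lb_\theta(i\xi)|\le C\,\frac{e^{-(W(|\xi|)-W(\eta))_+}}{1+|\xi|/\eta}. \tag{6}$$

**Lemma 2.1.** *Let $b$ be admissible at frequency $\eta$. There is a continuous real function $\psi$, vanishing on $(-\infty,0]$, such that*
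$$\mathcal L\psi_\theta(z)=\frac{\mathcal Lb_\theta(z)}{(\theta+z)\,G(\theta+z)}.$$
*The statistic $\widehat F_b(t)=n^{-1}\sum_i\psi(t-Z_i)$ is a function of $\mathcal D_t$. For every $F$ and every $t\le T+1$,*
$$\mathbb E\widehat F_b(t)=b\star F(t),\qquad \operatorname{Var}\widehat F_b(t)\le C\sigma_n(\eta)^2,\qquad|\psi(t)|\le Ce^{W(\eta)}.$$

### 2.4. Construction of the kernels

For $|\omega|\le\eta/2$, set
$$B_\omega(z)=\exp\Big(-\frac{2z}\pi\int_\eta^\infty\frac{W(\xi)-W(\eta)}{(\xi+\omega)^2+z^2}\,d\xi\Big),\qquad d_\omega=\frac2\pi\int_\eta^\infty\frac{W(\xi)-W(\eta)}{(\xi+\omega)^2}\,d\xi.$$
By the Poisson formula, $B_\omega$ is the outer function with boundary modulus
$$|B_\omega(i\xi)|=\begin{cases}1,&|\xi|\le\eta+\omega,\\ e^{W(\eta)-W(|\xi|-\omega)},&|\xi|>\eta+\omega.\end{cases} \tag{7}$$
The operator $\mathbf T_{B_\omega}$ preserves real functions. We have $d_\omega\le4\tau$, and $d_\omega\sim\tau$ whenever $\omega=o(\eta)$. The next lemma compares $\mathbf T_{B_\omega}$ with the shift by $d_\omega$.

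**Lemma 2.2.** *Let $\eta$ be large and $\rho=\tau\kappa^{-2/3}$. For each $N\ge1$ there is a polynomial $Q_N$ of degree less than $N$, with $Q_1=1$, such that*
$$\big|e^{id_\omega\xi}B_\omega(i\xi)-Q_N(\xi)\big|\le C_N(\rho|\xi|)^N\quad\text{for almost every real }\xi.$$

We use two kinds of admissible kernels. Those of the first kind are concentrated near the point $\tau$.

**Lemma 2.3.** *Fix $m\ge1$. For large $\eta$, put $w=\tau\kappa^{-1/2}$, $d=d_{-1/w}$ and $y(x)=(x-d)/w$. Then $d\sim\tau$. For each $t\in[T/2,T]$ there are kernels $b_0,\dots,b_{m-1}$, admissible at frequency $\eta$, such that*
$$\int_0^ty(x)^jb_k(x)\,dx=\delta_{jk}\quad(0\le j<m),\qquad\int_0^{T+1}|y(x)|^j|b_k(x)|\,dx\le C_j\quad(j\ge0). \tag{8}$$
*The constants do not depend on $t$.*

Those of the second kind are wider, but nonnegative.

**Lemma 2.4.** *For large $\eta$ there is a probability density $K$, supported in $[0,C\tau(\eta)]$, that is admissible at frequency $\eta$.*

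### 2.5. Estimators of the survival function and of the density

For an integer $s\ge2$ and $L>0$, let $\Sigma(s,L)$ be the set of absolutely continuous distribution functions on $\mathbb R^+$ such that $F^{(s-1)}$ exists and is $L$-Lipschitz on $[0,T]$.

We estimate $F^{(\nu)}(T-\ell)$ from $\mathcal D_T$, for an integer $0\le\nu<s$ and $0\le\ell\le T/2$. The case $\nu=0$ gives the survival function and $\nu=1$ the density. Apply Lemma 2.3 with $\eta=\eta_{n,s}$, $m=s$ and $t=T-(\ell-d)_+$. With the convention $0^0=1$, set
$$\widehat F^{(\nu)}(T-\ell)=\sum_{k=\nu}^{s-1}\frac{(d-\ell)_+^{k-\nu}}{(k-\nu)!}\,\frac{k!}{(-w)^k}\,\widehat F_{b_k}(t). \tag{9}$$
For $\ell<d$, this estimates the derivatives of $F$ at $T-d$ and extrapolates by Taylor's formula. It does not use $L$.

## 3. Bounds on the pointwise risk

### 3.1. Perturbations that cannot be seen

In the next statement, $a$ is an age, that is, time counted backwards from the present.

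**Proposition 3.1.** *Fix a real function $P\in C^\infty(\mathbb R^+)$ that vanishes on $[1,\infty)$. For large $\eta$ there is a real function $u\in C^\infty(\mathbb R^+)$, vanishing on $[T/4,\infty)$, with the following properties as $\eta\to\infty$.*

*(i) $\|u-P(\cdot/\tau)\|_1=o(\tau)$, and for every $j\ge0$,*
$$\sup_{a\ge0}\big|\tau^ju^{(j)}(a)-P^{(j)}(a/\tau)\big|\to0.$$

*(ii) For every $N$,*
$$\int_0^\infty\Big(\int_0^\infty u(a+x)g(x)\,dx\Big)^2da\le C_N\,\kappa^{-N}\,\tau\,e^{-2W(\eta)}.$$

**Corollary 3.2.** *Fix $s\ge0$, $\gamma\in\mathbb R$, $c_0>0$ and $t\in(T/2,T]$. Let $u$ be given by Proposition 3.1 with $\eta=\eta_{n,s}$. Let $f_0,f_1$ be densities of $X$, possibly depending on $n$, such that $f_0\ge c_0$ on $[0,T]$, $\int_T^\infty f_0\ge c_0$, and*
$$f_1(x)-f_0(x)=\gamma\,\tau^{s-1}u(t-x),\qquad0\le x\le t.$$
*Then the $\chi^2$ divergence between the two laws of $\mathcal D_t$ tends to $0$. In particular, uniformly over all functions $V$ of $\mathcal D_t$,*
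$$|\mathbb E_1V|\le(1+o(1))\,(\mathbb E_0V^2)^{1/2}. \tag{10}$$

Thus the blind zone is present at every density that is bounded below on $[0,T]$ and has some mass after $T$.

### 3.2. Exact minimax risk

Let
$$r_n(\ell)=\inf_{V}\ \sup_{F\in\Sigma(s,L)}\Big(\mathbb E\big[V-F^{(\nu)}(T-\ell)\big]^2\Big)^{1/2},$$
where the infimum is over all measurable functions of $\mathcal D_T$.

**Theorem 3.3.** *Assume (N1)–(N3). Fix integers $s\ge2$ and $0\le\nu<s$, and fix $L>0$. Uniformly in $\ell\in[0,T/2]$,*
$$r_n(\ell)=\frac{L}{(s-\nu)!}\,(\tau_{n,s}-\ell)_+^{s-\nu}+o\big(\tau_{n,s}^{s-\nu}\big).$$
*The estimator (9) attains this risk.*

The leading term is the Taylor remainder over a distance $(\tau_{n,s}-\ell)_+$. To first order, the risk is that of an observer who knows $F$ exactly up to time $T-\tau_{n,s}$ and sees nothing afterwards.

## 4. Model selection

We now drop all assumptions on $F$, which may have atoms or be singular. Write $\eta_n=\eta_{n,0}$ and $\tau_n=\tau_{n,0}$. For a lag $\ell\in[0,1]$, let
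$$R_n(\ell)=\inf_{\widehat S}\ \sup_F\ \mathbb E\int_0^T\big(\widehat S(t)-S_X(t)\big)^2dt.$$
The supremum is over all laws on $\mathbb R^+$. The infimum is over jointly measurable estimators such that $\widehat S(t)$ is a function of $\mathcal D_{t+\ell}$ for each $t$. Define $R_n^\dagger$ in the same way, with every $\widehat S(t)$ a function of $\mathcal D_T$. This second risk describes a study that ends at time $T$.

At frequency $\eta_n$, the variance bound of Lemma 2.1 is of order one. Frequencies this high should therefore be used only on the small set of times at which $F$ has just risen sharply. Monotonicity allows the data to make this choice.

Put $j_0=\lceil2\log_2\log\eta_n\rceil$ and $J=\lceil\log_2\eta_n\rceil$. For $j_0\le j\le J$, let
$$\zeta_j=\text{the largest solution of }\sigma_n(\zeta)=2^{-j},\qquad\lambda_j=2^{-j}\log\eta_n.$$
Let $K_j$ be the kernel of Lemma 2.4 at frequency $\zeta_j$. Let $b=b_0$, $d$ and $w$ be given by Lemma 2.3 at frequency $\zeta_{j_0}$, with $m=1$ and $t=T$. Define
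$$\widehat S_\ell(t)=1-\max\Big\{\widehat F_b\big(t+(\ell\wedge d)\big)-\lambda_{j_0},\ \max_{j_0\le j\le J}\big(\widehat F_{K_j}(t)-\lambda_j\big)\Big\}. \tag{11}$$
The penalties $\lambda_j$ contain no constant to calibrate.

**Theorem 4.1.** *Assume (N1), (N2) and (N4). Then*
$$\sup_{0\le\ell\le1}\big|R_n(\ell)-(\tau_n-\ell)_+\big|=o(\tau_n),\qquad R_n^\dagger\sim\frac{\tau_n}4.$$
*The first risk is attained by (11). The second is attained by the estimator equal to $\widehat S_d$ on $[0,T-d]$ and to $1/2$ on $(T-d,T]$.*

To first order, each unit of waiting time removes one unit of risk until the lag reaches $\tau_n$. The minimax risk with the complete sample is at most $R_n(1)=o(\tau_n)$. Estimation in real time therefore has a strictly slower rate than estimation from the complete sample.

## 5. Illustrations

A law on $\mathbb R^+$ whose support starts at $0$ is self-decomposable exactly when
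$$G(z)=\exp\Big(-\int_0^\infty(1-e^{-zx})\,\frac{k(x)}x\,dx\Big)\quad\text{with }k\ge0\text{ nonincreasing} \tag{12}$$
(Sato, 1999). This class contains the positive stable laws and the log-normal laws (Thorin, 1977). It also contains the generalized inverse Gaussian laws (Halgreen, 1979), among them the inverse Gamma and inverse Gaussian laws.

**Proposition 5.1.** *Let $Y$ satisfy (12).*

*(a) If $k(0+)=\infty$, then (N1)–(N3) hold.*

*(b) Suppose that $-\log\mathbb P(Y\le t)\sim c_Yt^{-\alpha}$ as $t\to0$, with $c_Y,\alpha>0$. Then (N1)–(N4) hold and, for every $s\ge0$,*
$$\tau_{n,s}\sim\frac2\pi\Big((1+\alpha)\sin\frac{\pi}{2(1+\alpha)}\Big)^{1+1/\alpha}\Big(\frac{2c_Y}{\log n}\Big)^{1/\alpha}.$$

*(c) Suppose that $\log Y$ is normal with mean $\mu$ and variance $\varsigma^2$. Then (N1)–(N4) hold and, for every $s\ge0$,*
$$\tau_{n,s}\sim\frac{2e}\pi\exp\Big(\mu+\big(s-\tfrac12\big)\varsigma^2-\varsigma\sqrt{\log n}\Big).$$

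Theorem 4.1 then gives the following real-time risks.

| Noise | Equivalent of $R_n(0)$ |
|---|---|
| $g(x)\propto x^{p-1}e^{-c_Y/x-qx}$ (inverse Gamma, inverse Gaussian, Lévy) | $\dfrac{8c_Y}{\pi\log n}$ |
| Log-normal | $\dfrac{2e}{\pi}\exp\big(\mu-\varsigma^2/2-\varsigma\sqrt{\log n}\big)$ |

**Remark 1.** One might expect a cluster of infections to become visible once it has produced more than $\sqrt n$ cases. The blind zone would then be the $n^{-1/2}$ quantile of $Y$, which is asymptotically $2c_Y/\log n$ in the first row. Counting cases does achieve this if the rest of $F$ is known.

The true zone is longer by the factor $4/\pi$. A cluster of fixed mass at age $\tau_n$ has already produced $n^{1-\pi/8+o(1)}$ cases on average, or about $n^{0.61}$. The proof of Theorem 4.1 hides a cluster of almost that age behind a signed correction whose $\mathbb L^1$ norm tends to zero.

## 6. Concluding remarks

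For flat noise, the integral (2) determines the waiting time, the rate and the exact constant, both for smooth distributions and for arbitrary ones.

The results have the following limits. The noise is known, and the estimator (9) uses $s$. Noise that vanishes to finite order at $0$, such as Gamma noise, does not satisfy (N3). For Gamma noise $\kappa$ is bounded, so the delay and the resolution have the same order, and we claim no threshold. Finally, the theorems are asymptotic, and the errors in the proofs decay slowly with $n$. The equivalents of Section 5 have not been tested numerically.

## 7. Proofs

### 7.1. Proofs of the results of Section 2

*Proof of Lemma 2.1.* By (N1) and Lemma 8.1(b), $G(\theta+z)$ is an outer function times $e^{-c'z}$, with $c'\ge0$. If $c'$ were positive, $g$ would vanish on $[0,c']$. So $G(\theta+\cdot)$ is outer.

Let $\Psi$ be the quotient in the statement. By (N2), (6) and (4) with $p=1$,
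$$|\Psi(i\xi)|\le\frac{C\,e^{W(|\xi|\wedge\eta)}}{(1+|\xi|)(1+|\xi|/\eta)}\le\frac{C\,e^{W(\eta)}}{\eta\,(1+|\xi|/\eta)^2}.$$
By Lemma 8.1(c), $\Psi\in H^2$. Hence $\Psi=\mathcal L\psi_\theta$ for a function $\psi$ vanishing on the negative axis, which is real by symmetry. Fourier inversion and Plancherel's identity show that $\psi$ is continuous on $\mathbb R$, with
$$\|\psi_\theta\|_\infty\le Ce^{W(\eta)},\qquad\|\psi_\theta\|_2^2\le Ce^{2W(\eta)}/\eta.$$
In particular $\psi(t-Z_i)=\psi(t-Z_i\wedge t)$.

Comparing Laplace transforms gives $\psi\star g(x)=\int_0^xb$ for $x\ge0$. Therefore $\mathbb E\psi(t-Z_1)=b\star F(t)$. Whatever $F$ is, $Z_1$ has a density bounded by $\|g\|_\infty$, so
$$\mathbb E\psi(t-Z_1)^2\le\|g\|_\infty e^{2\theta(T+1)}\|\psi_\theta\|_2^2.\qquad\square$$

*Proof of Lemma 2.2.* The function $E(z)=e^{d_\omega z}B_\omega(z)$ extends analytically to $|z|<\eta/2$, where
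$$\log E(z)=\frac{2z^3}\pi\int_\eta^\infty\frac{W(\xi)-W(\eta)}{(\xi+\omega)^2\big((\xi+\omega)^2+z^2\big)}\,d\xi.$$
For $|z|\le\eta/4$ we have $|(\xi+\omega)^2+z^2|\ge3\eta^2/16$. Hence $|\log E(z)|\le C\tau|z|^3/\eta^2=C(\rho|z|)^3$.

Since $1/\rho=\eta\kappa^{-1/3}\le\eta$, the function $E$ is bounded by a numerical constant on $|z|\le1/(4\rho)$. Let $Q_N$ be the Taylor polynomial of degree $N-1$ of $\xi\mapsto E(i\xi)$ at $0$. Cauchy's inequalities give the claim for $|\xi|\le1/(8\rho)$. For larger $|\xi|$ they give $|Q_N(\xi)|\le C_N(\rho|\xi|)^N$, and $|E(i\xi)|\le1$ by (7). $\square$

*Proof of Lemma 2.3.* Since $1/w=\eta\kappa^{-1/2}=o(\eta)$, we have $d\sim\tau$. Fix a probability density $\varphi\in C_c^\infty(0,1)$. Put $\varphi_w=w^{-1}\varphi(\cdot/w)$ and $\widetilde\varphi=\mathbf T_{B_{-1/w}}\varphi_w$. Since $\rho/w=\kappa^{-1/6}$, Lemma 2.2 with $N=1$ gives
$$\|\widetilde\varphi-\varphi_w(\cdot-d)\|_2\le C\rho\,w^{-3/2}=o(w^{-1/2}). \tag{13}$$

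Let $\chi$ be the Fourier transform of a fixed smooth even probability density supported in $[-1,1]$. It is a real Schwartz function, positive on $[0,1]$. For $0\le k<m$, put
$$\widetilde b_k(x)=e^{\theta x}\,y(x)^k\chi(y(x))\,\widetilde\varphi(x).$$
The factor $y(x)^k\chi(y(x))$ is an integral of the functions $e^{i\xi'x}$, $|\xi'|\le1/w$, against a measure of total variation at most $C$. For such $\xi'$, we have by (7)
$$|B_{-1/w}(i\xi-i\xi')|\le e^{-(W(|\xi|)-W(\eta))_+},$$
and $|\mathcal L\varphi_w(i\xi-i\xi')|\le C/(1+w|\xi|)$. As $w\ge1/\eta$, each $\widetilde b_k$ is admissible.

The function $x\mapsto y(x)^j\chi(y(x))$ has $\mathbb L^2$ norm at most $C_j\sqrt w$, and $\|\widetilde\varphi\|_2\le Cw^{-1/2}$. The Cauchy–Schwarz inequality gives the second part of (8) for $\widetilde b_k$. Together with (13) and $d+w\to0$, it also gives, uniformly in $t\in[T/2,T]$,
$$\int_0^ty(x)^j\,\widetilde b_k(x)\,dx\longrightarrow\int_0^1y^{j+k}\chi(y)\varphi(y)\,dy.$$
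The limit matrix, indexed by $j,k<m$, is positive definite. Linear combinations of the $\widetilde b_k$ with bounded coefficients therefore satisfy (8). $\square$

*Proof of Lemma 2.4.* Put $\xi_{-1}=\xi_0=\eta$. For $j\ge1$, choose $\xi_j$ with $W(\xi_j)=W(\eta)+j$. Let $K$ be the density of a sum of independent uniform variables on $[0,2e/\xi_j]$, $j\ge-1$. Since
$$\sum_{j\ge1}\frac1{\xi_j}\le\int_\eta^\infty\frac{dW(\xi)}\xi=\frac{\pi\tau}2$$
and $1/\eta\le\tau$, its support lies in $[0,C\tau]$.

At $\theta+i\xi$, the Laplace transform of the $j$th variable has modulus at most $1\wedge\xi_j/(e|\xi|)$. The factor $j=-1$ supplies the denominator in (6). At least $(W(|\xi|)-W(\eta))_+$ indices $j\ge0$ satisfy $\xi_j\le|\xi|$, and these supply the numerator. $\square$

### 7.2. Proofs of Proposition 3.1 and Corollary 3.2

We use the following description of adjoints. Let $\Phi\in H^\infty$ and $p\in\mathbb L^2(\mathbb R^+)$. To obtain $\mathbf T_\Phi^*p$, extend $p$ *in any way* to an element of $\mathbb L^2(\mathbb R)$, apply the Fourier multiplier $\overline{\Phi(i\xi)}$, and restrict to $\mathbb R^+$. The extension is irrelevant because the multiplier $\Phi(i\xi)$ preserves $\mathbb L^2(\mathbb R^+)$.

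*Proof of Proposition 3.1.*

**Step 1: a cutoff with narrow spectrum.** Let $m=\lceil W(\eta)\rceil$ and $\operatorname{sinc}x=(\sin x)/x$. Let $\vartheta$ be the probability density on $\mathbb R$ proportional to $\operatorname{sinc}^{2m}(16ea/T)$. We have
$$\int_{\mathbb R}\operatorname{sinc}^{2m}\ge\frac cm,\qquad\int_e^\infty x^{-2m}dx=\frac{e^{1-2m}}{2m-1}.$$
Hence $\vartheta$ has mass at most $Ce^{-2m}$ outside $[-T/16,T/16]$. It converges weakly to the point mass at $0$.

Fix a smooth function $\chi_0:\mathbb R\to[0,1]$, equal to $1$ near $0$ and supported in $[-T/16,T/16]$. Set
$$\chi(a)=\operatorname{sinc}\Big(\frac a{\kappa\tau}\Big)\,(\chi_0\star\vartheta)(a),\qquad\omega=\frac1{\kappa\tau}+\frac{32em}T.$$
Then $\omega=o(\eta)$, because $1/(\kappa\tau)=\eta/\kappa^2$ and $W(\eta)=o(\eta)$. The function $\chi$ has the following properties.

- It is an integral of the functions $e^{i\xi'a}$, $|\xi'|\le\omega$, against a measure of total variation at most $C$. Indeed, the Fourier transform of $\chi_0$ is integrable, while that of $\vartheta$ is bounded by $1$ and supported in $[-32em/T,32em/T]$.
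- $|\chi(a)|\le Ce^{-2W(\eta)}$ for $a\ge T/8$.
- $|\chi|\le1$ and $\|\chi\|_2^2\le C\kappa\tau$.
- $\chi\to1$ uniformly on $[0,\tau]$.
- $\|\chi^{(j)}\|_\infty\le C_j\big(1+(\kappa\tau)^{-j}\big)=o(\tau^{-j})$ for $j\ge1$.

**Step 2: the correction.** Write $B=B_\omega$, and note that $d_\omega\le\tau$ and $d_\omega\sim\tau$. Put
$$p=P(\cdot/d_\omega),\qquad q=\mathbf T_B^*p,\qquad v=\mathbf T_Bq.$$
Extend $P$ to a function in $C_c^\infty(\mathbb R)$, and extend $p$ accordingly. The multiplier $e^{id_\omega\xi}\overline{Q_N(\xi)}$ acts as a differential operator followed by a left shift by $d_\omega$. It maps $p$ to a function that vanishes on $\mathbb R^+$. Lemma 2.2 therefore gives
$$\|q\|_2\le C_N\rho^N\|p^{(N)}\|_2\le C_N(\rho/\tau)^N\sqrt\tau.$$
Since $\rho/\tau=\kappa^{-2/3}$ and $N$ is arbitrary,
$$\|q\|_2\le C_N\,\kappa^{-N}\sqrt\tau\quad\text{for every }N. \tag{14}$$

By (4) and (7), $|\xi|^j|B(i\xi)|\le C_j\eta^j$. So $v$ is smooth and $\|v^{(j)}\|_2\le C_j\eta^j\|q\|_2$. Using $\|v^{(j)}\|_\infty^2\le2\|v^{(j)}\|_2\|v^{(j+1)}\|_2$ and (14), we get
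$$\|v^{(j)}\|_\infty\le C_j\eta^{j+1/2}\|q\|_2=o(\tau^{-j}),\qquad\|\chi v\|_1\le\|\chi\|_2\|q\|_2=o(\tau). \tag{15}$$

**Step 3: cancellation.** For $|\xi'|\le\omega$, let $G_{\xi'}(z)=G(\theta+z+i\xi')$ and $\Omega=G_{\xi'}/B$. By (N2) and (7),
$$|\Omega(i\xi)|\le1\ \text{ if }|\xi|\le\eta+\omega,\qquad|\Omega(i\xi)|\le Ce^{-W(\eta)}\ \text{ otherwise}.$$
Since $B$ is outer, $\Omega\in H^\infty$. Hence
$$\mathbf T_{G_{\xi'}}^*(p-v)=\mathbf T_\Omega^*\mathbf T_B^*(p-\mathbf T_Bq)=\mathbf T_\Omega^*\big(q-\mathbf T_B^*\mathbf T_Bq\big).$$
The right-hand side is obtained by applying the multiplier $\overline\Omega\,(1-|B|^2)$ to $q$ and restricting to $\mathbb R^+$. This multiplier vanishes for $|\xi|\le\eta+\omega$. Therefore
$$\big\|\mathbf T_{G_{\xi'}}^*(p-v)\big\|_2\le Ce^{-W(\eta)}\|q\|_2,\qquad|\xi'|\le\omega. \tag{16}$$

**Step 4: localization.** Define $\Gamma\phi(a)=\int_0^\infty\phi(a+x)g_\theta(x)\,dx$ for $a\ge0$. This is a contraction of $\mathbb L^2(\mathbb R^+)$, and
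$$\Gamma(e^{i\xi'\cdot}\phi)=e^{i\xi'\cdot}\,\mathbf T_{G_{\xi'}}^*\phi.$$
The first property of $\chi$, (16) and Minkowski's inequality give
$$\|\Gamma(\chi(p-v))\|_2\le Ce^{-W(\eta)}\|q\|_2.$$

Fix a smooth function $\chi_1:\mathbb R^+\to[0,1]$, equal to $1$ on $[0,T/8]$ and to $0$ on $[T/4,\infty)$. Define
$$u(a)=e^{-\theta a}\chi_1(a)\chi(a)\,(p-v)(a),\qquad a\ge0.$$
For large $\eta$, $p$ vanishes beyond $T/8$, so $\|(1-\chi_1)\chi(p-v)\|_2\le Ce^{-2W(\eta)}\|q\|_2$. Moreover,
$$\int_0^\infty u(a+x)g(x)\,dx=e^{-\theta a}\,\Gamma\big(\chi_1\chi(p-v)\big)(a).$$
The $\mathbb L^2(\mathbb R^+)$ norm of this function is thus at most $Ce^{-W(\eta)}\|q\|_2$, and (14) proves (ii).

The factor $e^{-\theta a}\chi_1\chi$ is bounded and tends to $1$ uniformly on $[0,\tau]$. Its $j$th derivative is $o(\tau^{-j})$ for $j\ge1$. Leibniz's rule, (15) and $d_\omega\sim\tau$ now prove (i). $\square$

*Proof of Corollary 3.2.* Let $h_k=f_k\star g$. For $0\le z\le t$,
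$$(h_1-h_0)(z)=\gamma\,\tau^{s-1}\int_0^\infty u(t-z+x)g(x)\,dx.$$
This vanishes for $z\le T/4$. On $[T/4,t]$ we have $h_0\ge c_0\,\mathbb P(Y\le T/4)>0$.

Under $f_0$, the atom of $Z_1\wedge t$ at $t$ has mass at least $c_0$. The masses of the two atoms differ by at most $\sqrt T\,\|h_1-h_0\|_{\mathbb L^2(0,t)}$. The divergence for one observation is therefore at most
$$C\|h_1-h_0\|^2_{\mathbb L^2(0,t)}\le C_N\,\kappa^{-N}\tau^{2s-1}e^{-2W(\eta)}=\frac{C_N\,\kappa^{2s-1-N}}n,$$
where we used (5). This is $o(1/n)$ for $N>2s-1$. Since $1+\chi^2$ is multiplicative over independent observations, the divergence for $\mathcal D_t$ tends to $0$. Inequality (10) follows from the Cauchy–Schwarz inequality. $\square$

### 7.3. Proof of Theorem 3.3

Throughout, $\eta=\eta_{n,s}$.

**Upper bound.** Let $t_0=t-d$. For $F\in\Sigma(s,L)$, $0\le x\le t$ and $y=y(x)$,
$$\Big|F(t-x)-\sum_{j<s}F^{(j)}(t_0)\frac{(-wy)^j}{j!}\Big|\le\frac{Lw^s|y|^s}{s!}.$$
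By (8) and Lemma 2.1, $\widehat F_{b_k}(t)$ estimates $F^{(k)}(t_0)(-w)^k/k!$ with bias $O(w^s)$. Its standard deviation is at most $C\eta^{-s}\le Cw^s$. Thus $k!(-w)^{-k}\widehat F_{b_k}(t)$ estimates $F^{(k)}(t_0)$ with root mean squared error $O(w^{s-k})$.

Now $T-\ell=t_0+(d-\ell)_+$. Taylor's formula for $F^{(\nu)}$ bounds the root mean squared error of (9) by
$$\frac{L(d-\ell)_+^{s-\nu}}{(s-\nu)!}+C\sum_{k=\nu}^{s-1}\tau^{k-\nu}w^{s-k}.$$
Since $d\sim\tau$ and $w=o(\tau)$, the upper bound follows.

**Lower bound.** Fix $\varepsilon\in(0,1)$. Choose a smooth $Q:\mathbb R^+\to[0,1-\varepsilon]$, equal to $1-\varepsilon$ on $[0,1-\varepsilon]$ and to $0$ on $[1,\infty)$. Apply Proposition 3.1 to
$$P(a)=\int_a^\infty\frac{(x-a)^{s-2}}{(s-2)!}\,Q(x)\,dx,$$
for which $|P^{(s-1)}|=Q$. On $[0,T]$, put
$$f_\pm(x)=\frac1{2T}\pm L\tau^{s-1}u(T-x),$$
and spread the remaining mass uniformly on $(T,T+1)$. By property (i), for large $n$ these are densities and their distribution functions $F_\pm$ belong to $\Sigma(s,L)$. They satisfy the hypotheses of Corollary 3.2 with $t=T$.

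Let $\delta=F_+^{(\nu)}(T-\ell)-F_-^{(\nu)}(T-\ell)$. Use the $\mathbb L^1$ part of (i) if $\nu=0$, and the uniform part if $\nu\ge1$. Uniformly in $\ell$, this gives
$$\frac{\delta}{2L\tau^{s-\nu}}=\int_{\ell/\tau}^\infty\frac{(x-\ell/\tau)^{s-\nu-1}}{(s-\nu-1)!}\,Q(x)\,dx+o(1)\ge\frac{(1-\varepsilon)(1-\varepsilon-\ell/\tau)_+^{s-\nu}}{(s-\nu)!}-o(1).$$
Suppose that an estimator $V$ has root mean squared error at most $r$ under both laws. Applying (10) to $V-F_-^{(\nu)}(T-\ell)$ yields $|\delta|\le(2+o(1))r$. Let $n\to\infty$, and then $\varepsilon\to0$. $\square$

### 7.4. Proof of Theorem 4.1

**Step 1: the delays at the selected frequencies.** Write $\eta=\eta_n$. Since $\eta=n^{o(1)}$, we have $\sigma_n(1)<2^{-J}$ for large $n$. Also $\sigma_n>1$ beyond $\eta$. So the $\zeta_j$ exist and lie in $[1,\eta]$.

By definition and by (4) with $p=3$,
$$2^{-j}(\zeta_j/\eta)^{1/2}=e^{W(\zeta_j)-W(\eta)}\le C(\zeta_j/\eta)^3.$$
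Hence $\eta/\zeta_j\le C2^{2j/5}$. It follows that $\zeta_j\ge\sqrt\eta$ for large $n$, and that $W(\eta)-W(\zeta_j)\le j+C$.

Put $\kappa_*=\inf_{\xi\ge\sqrt\eta}\kappa(\xi)$. By (3) and the continuity of $W$,
$$0\le\log\frac{\tau(\zeta_j)}{\tau_n}=\frac2\pi\int_{\zeta_j}^\eta\frac{dW(\xi)}{\kappa(\xi)}\le\frac{j+C}{\kappa_*}. \tag{17}$$
Assumption (N4) and (3) give $j_0/\kappa_*\to0$. Since $\lambda_{j_0}\le1/\log\eta$, we deduce from (17) that
$$d\sim\tau_n,\qquad w=o(\tau_n),\qquad\sum_{j=j_0}^J\lambda_j\tau(\zeta_j)\le C\lambda_{j_0}\tau_n=o(\tau_n). \tag{18}$$
We will also use $1/\eta=o(\tau_n)$.

**Step 2: stochastic error.** Let $U$ be one of the statistics $\widehat F_b$, $\widehat F_{K_j}$ in (11) minus its mean, and let $\zeta_j$ be its frequency. Lemmas 2.1 and 8.2 give
$$\mathbb P(|U|>2^{-j}x)\le2\exp\Big(-\frac{cx^2}{1+x\sqrt{\eta/n}}\Big).$$
For large $n$ we have $\sqrt{\eta/n}\le1/\log\eta$. So for $x\ge\log\eta$ this probability is at most $2e^{-cx\log\eta}$. Integrating gives
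$$\mathbb E(|U|-\lambda_j)_+^2\le C4^{-j}e^{-c(\log\eta)^2}.$$
Let $\Delta(t)$ be the largest of the excesses $(|U|-\lambda_j)_+$ that occur in (11) at time $t$. Then
$$\mathbb E\int_0^T\Delta(t)^2dt\le Ce^{-c(\log\eta)^2}=o(\tau_n). \tag{19}$$

**Step 3: a pointwise inequality.** Define
$$D(t)=F(t)-b\star F\big(t+(\ell\wedge d)\big),\qquad m_j(t)=F(t)-K_j\star F(t),$$
$$M(t)=\min\Big\{2\lambda_{j_0},\ \min_{j_0\le j\le J}\big(m_j(t)+2\lambda_j\big)\Big\}.$$
Since $F$ is nondecreasing and $K_j$ is a probability density on $\mathbb R^+$, we have $m_j\ge0$. Hence every term of the maximum in (11) is at most $F+|D|+\Delta$.

In the other direction, the first term is at least $F-|D|-2\lambda_{j_0}-\Delta$. The term with index $j$ is at least $F-m_j-2\lambda_j-\Delta$. Therefore
$$|\widehat S_\ell-S_X|\le|D|+M+\Delta. \tag{20}$$

**Step 4: the deterministic terms.** The integral of $m_j$ over $\mathbb R$ is the mean of $K_j$, which is at most $C\tau(\zeta_j)$. The set $\{M>3\lambda_j\}$ is contained in $\{m_j>\lambda_j\}$, so its measure is at most $C\tau(\zeta_j)/\lambda_j$. Splitting the range of $M$ dyadically, and using (18) and $\lambda_J\le(\log\eta)/\eta$, we obtain
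$$\int_0^TM^2\le9T\lambda_J^2+C\sum_{j=j_0}^J\lambda_j\tau(\zeta_j)=o(\tau_n). \tag{21}$$

Let $A(x)=\int_0^xb$ for $x\ge0$. By (8), $|A-\mathbf 1_{[d,\infty)}|$ is at most $C/(1+|y(x)|)$ on $[0,T]$, and at most $Cw$ on $[T,T+1]$. Its norm in $\mathbb L^2(0,T+1)$ is thus $O(\sqrt w)$. Since $b\star F(t)=\int A(t-x)\,dF(x)$, Minkowski's inequality gives
$$\|b\star F-F(\cdot-d)\|_{\mathbb L^2(0,T+1)}\le C\sqrt w.$$
For $\delta\ge0$ we have $\int_{\mathbb R}(F(t)-F(t-\delta))^2dt\le\int_{\mathbb R}(F(t)-F(t-\delta))\,dt=\delta$. Hence
$$\|D\|_{\mathbb L^2(0,T)}\le\sqrt{(d-\ell)_+}+C\sqrt w. \tag{22}$$

By (18)–(22), the risk of $\widehat S_\ell$ is at most $(\tau_n-\ell)_++o(\tau_n)$, uniformly in $F$ and $\ell$. The second estimator in the theorem is a function of $\mathcal D_T$, and its risk is at most $d/4+o(\tau_n)$.

**Step 5: lower bounds.** Fix $\varepsilon\in(0,1/4)$, an integer $m\ge1$ and distinct times $t_1,\dots,t_m\in(T/2,T]$. Put $\gamma=1-2\varepsilon$. Apply Proposition 3.1 with $\eta=\eta_n$ to a smooth probability density $P$ supported in $[1-\varepsilon,1]$. Set
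$$u_k(x)=\tau_n^{-1}u(t_k-x)\,\mathbf 1_{x\le t_k},\qquad k=1,\dots,m.$$
By (i), $\int u_k\to1$, and the negative part $u_k^-$ has integral $o(1)$. On $[0,T]$, define
$$f_0=\frac\varepsilon T+\gamma\sum_{k=1}^mu_k^-,\qquad f_k=f_0+\gamma u_k.$$
These functions are nonnegative, and for large $n$ their integrals are at most $1-\varepsilon/2$. Spread the remaining mass uniformly on $(T,T+1)$, and let $F_k$ be the resulting distribution functions. Corollary 3.2 applies to each pair $(f_0,f_k)$, with $s=0$ and $t=t_k$.

Suppose that $\ell<(1-\varepsilon)\tau_n$, and let
$$I_k=[\,t_k-(1-\varepsilon)\tau_n,\ t_k-\ell\,].$$
For large $n$ these intervals are disjoint and lie in $[0,T]$. By (i), $F_k-F_0=\gamma+o(1)$ uniformly on $I_k$.

Let $\widehat F=1-\widehat S$ be any estimator with lag $\ell$, and let $R$ be its maximal risk. Since the intervals are disjoint, some $k$ satisfies
$$\int_{I_k}\mathbb E_0\big(\widehat F(t)-F_0(t)\big)^2dt\le\frac Rm.$$
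For $t\in I_k$, the value $\widehat F(t)$ is a function of $\mathcal D_{t_k}$. Jensen's inequality and (10) give, with norms in $\mathbb L^2(I_k)$,
$$\|F_k-F_0\|\le\|\mathbb E_k\widehat F-F_k\|+\|\mathbb E_k\widehat F-F_0\|\le\sqrt R+(1+o(1))\sqrt{R/m}.$$
Consequently, uniformly in $\ell\in[0,1]$,
$$R_n(\ell)\ge\frac{\gamma^2-o(1)}{(1+m^{-1/2})^2}\,\big((1-\varepsilon)\tau_n-\ell\big)_+,$$
the case $\ell\ge(1-\varepsilon)\tau_n$ being trivial. Let $n\to\infty$, and then $m\to\infty$ and $\varepsilon\to0$. This proves the first assertion.

For $R_n^\dagger$, repeat the argument with $m=1$, $t_1=T$ and $\ell=0$. It applies to every estimator based on $\mathcal D_T$, and the denominator equals $4$. $\square$

### 7.5. Proof of Proposition 5.1

**(a)** Fix any $\theta>0$. By (12), $G$ has no zero in $\{\operatorname{Re}z\ge0\}$, and $|G(\theta+i\xi)|=G(\theta)e^{-W(|\xi|)}$ with
$$W(\xi)=\int_0^\infty(1-\cos\xi x)\frac{k_\theta(x)}x\,dx=\int_0^\infty(1-\cos x)\frac{k_\theta(x/\xi)}x\,dx. \tag{23}$$
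The function $k_\theta$ is nonincreasing, so $W$ is nondecreasing. This proves (N2).

Next,
$$W(2\xi)-W(\xi)=\int_0^\infty(1-\cos\xi x)\,\frac{k_\theta(x/2)-k_\theta(x)}x\,dx,$$
and the integrand is nonnegative. Restrict the integral to $x\ge\delta$ and apply the Riemann–Lebesgue lemma. The lower limit as $\xi\to\infty$ is at least
$$\int_{\delta/2}^\delta\frac{k_\theta(x)}x\,dx\ge k_\theta(\delta)\log2.$$
Letting $\delta\to0$ proves (N3). The same argument with $\theta=0$ shows that $G(i\xi)$ is integrable. So $g$ is bounded and (N1) holds.

In the rest of the proof, $\Lambda(\lambda)=-\log G(\lambda)$. This function is concave, and $\Lambda'=\mathcal Lk$.

**(b)** Put $\beta=\alpha/(1+\alpha)$ and $c_1=(\alpha c_Y)^{1-\beta}/\beta$. Lemma 8.3(b) gives $\Lambda(\lambda)\sim c_1\lambda^\beta$. By concavity, $\Lambda'(\lambda)\sim c_1\beta\lambda^{\beta-1}$. Lemma 8.3(a) then gives $k(x)\sim c_1\beta x^{-\beta}/\Gamma(1-\beta)$ as $x\to0$.

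In particular, $k_\theta(x)\le Cx^{-\beta}$ for all $x>0$. Recall that
$$\int_0^\infty(1-\cos x)\,x^{-1-\beta}dx=\frac{\Gamma(1-\beta)\cos(\pi\beta/2)}\beta.$$
Dominated convergence in (23) yields $W(\xi)\sim c_1\cos(\pi\beta/2)\,\xi^\beta$. Hence (N4) holds, and (2) gives
$$\tau(\eta)\sim\frac{2\alpha}\pi\,\frac{W(\eta)}\eta.$$
By (5), $W(\eta_{n,s})\sim\frac12\log n$. Substitution gives the stated formula.

**(c)** Let $y_\lambda>0$ solve $ye^y=\lambda\varsigma^2e^\mu$, so that $y_\lambda\sim\log\lambda$. Laplace's method gives, as $\lambda\to\infty$ (Asmussen et al., 2016),
$$\Lambda(\lambda)=\frac{y_\lambda^2+2y_\lambda}{2\varsigma^2}+\frac12\log(1+y_\lambda)+o(1). \tag{24}$$
Thus $\Lambda(2\lambda)-\Lambda(\lambda)\sim\varsigma^{-2}\log2\,\log\lambda$. The function $\lambda\Lambda'(\lambda)=\int_0^\infty e^{-x}k(x/\lambda)\,dx$ is nondecreasing, so it is equivalent to $\varsigma^{-2}\log\lambda$. Lemma 8.3(a) gives $k(x)\sim\varsigma^{-2}\log(1/x)$.

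Let $\Pi=-dk_\theta$, a positive measure on $(0,\infty)$. Suppose that a continuous function $H$ satisfies $|H(x)|\le C(x\wedge1)$ and has a limit at infinity. We claim that, as $\xi\to\infty$,
$$\int H(\xi x)\,\Pi(dx)=\big(H(\infty)+o(1)\big)\,\varsigma^{-2}\log\xi. \tag{25}$$
Indeed, for each fixed $R$ we have $\Pi((R/\xi,\infty))\sim\varsigma^{-2}\log\xi$. Taking $k$ right-continuous, we also have
$$\int_{(0,R/\xi]}\xi x\,\Pi(dx)=\xi\int_0^{R/\xi}\big(k_\theta(x)-k_\theta(R/\xi)\big)\,dx=o(\log\xi).$$
Letting $R\to\infty$ proves (25).

By Fubini's theorem, (3) and (23), the following quantities have the form of the left-hand side of (25).

| Quantity | $H(x)$ | $H(\infty)$ |
|---|---|---|
| $W(2\xi)-W(\xi)$ | $\int_1^2(1-\cos tx)\,t^{-1}dt$ | $\log2$ |
| $\kappa(\xi)$ | $\frac2\pi\int_1^\infty(1-\cos tx)\,t^{-2}dt$ | $2/\pi$ |
| $W(\xi)-\Lambda(\theta+\xi)+\Lambda(\theta)$ | $\int_0^x(e^{-t}-\cos t)\,t^{-1}dt$ | $0$ |

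The first row proves (N4). Since $0\le\Lambda(\theta+\xi)-\Lambda(\xi)\le\Lambda(\theta)$, the third gives $W(\xi)=\Lambda(\xi)+o(\log\xi)$.

Let $\eta=\eta_{n,s}$ and $y=y_\eta$. Equations (5) and (24) become
$$\frac{y^2+2y}{\varsigma^2}+(2s-1)y+o(y)=\log n.$$
Hence $y=\varsigma\sqrt{\log n}-1-(s-\frac12)\varsigma^2+o(1)$. Finally, the second row gives
$$\tau_{n,s}\sim\frac2\pi\,\frac{y}{\varsigma^2\eta}=\frac2\pi\,e^{\mu-y}.\qquad\square$$

## 8. Appendix

**Lemma 8.1** (Hardy spaces; Garnett, 1981, Chapter II).

*(a) The Laplace transform maps $\mathbb L^2(\mathbb R^+)$ onto $H^2$, and $\int|\mathcal Lu(i\xi)|^2d\xi=2\pi\|u\|_2^2$.*

*(b) If $\Phi\in H^\infty$ is not identically zero, then $\log|\Phi(i\xi)|/(1+\xi^2)$ is integrable. If $\Phi$ is also continuous and has no zero on $\{\operatorname{Re}z\ge0\}$, then it is an outer function times $e^{-c'z}$, for some $c'\ge0$.*

*(c) Let $\Phi\in H^\infty$ be outer and let $\Psi\in H^p$, with $p\in\{2,\infty\}$. If the boundary values of $\Psi/\Phi$ are in $\mathbb L^p$, then $\Psi/\Phi\in H^p$.*

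**Lemma 8.2** (Bernstein's inequality). *Let $U_1,\dots,U_n$ be i.i.d., with $|U_i|\le M$ and variance at most $v$. For $x>0$,*
$$\mathbb P\Big(\Big|\frac1n\sum_iU_i-\mathbb EU_1\Big|>x\Big)\le2\exp\Big(-\frac{nx^2}{2v+4Mx/3}\Big).$$

**Lemma 8.3** (Tauberian theorems; Bingham et al., 1987, Sections 1.7 and 4.12).

*(a) Let $k\ge0$ be nonincreasing, let $0\le\beta<1$, and let $l$ be slowly varying. If $\mathcal Lk(\lambda)\sim\lambda^{\beta-1}l(\lambda)$ as $\lambda\to\infty$, then $k(x)\sim x^{-\beta}l(1/x)/\Gamma(1-\beta)$ as $x\to0$.*

*(b) If $Y\ge0$ and $-\log\mathbb P(Y\le t)\sim c_Yt^{-\alpha}$ as $t\to0$, then $-\log\mathbb Ee^{-\lambda Y}\sim\inf_{t>0}(\lambda t+c_Yt^{-\alpha})$ as $\lambda\to\infty$.*

## References

- Abramovich, F., Pensky, M. and Rozenholc, Y. (2013). Laplace deconvolution with noisy observations. *Electron. J. Stat.* 7.
- Asmussen, S., Jensen, J. L. and Rojas-Nandayapa, L. (2016). On the Laplace transform of the lognormal distribution. *Methodol. Comput. Appl. Probab.* 18.
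- Bacchetti, P., Segal, M. R. and Jewell, N. P. (1993). Backcalculation of HIV infection rates. *Statist. Sci.* 8.
- Belomestny, D. and Goldenshluger, A. (2021). Density deconvolution under general assumptions on the distribution of measurement errors. *Ann. Statist.* 49.
- Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.
- Bode, H. W. (1945). *Network Analysis and Feedback Amplifier Design*. Van Nostrand.
- Brookmeyer, R. and Gail, M. H. (1988). A method for obtaining short-term projections and lower bounds on the size of the AIDS epidemic. *J. Amer. Statist. Assoc.* 83.
- Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 24.
- Butucea, C. and Tsybakov, A. B. (2008). Sharp optimality in density deconvolution with dominating bias, I and II. *Theory Probab. Appl.* 52.
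- Dattner, I., Goldenshluger, A. and Juditsky, A. (2011). On deconvolution of distribution functions. *Ann. Statist.* 39.
- Dümbgen, L. (2003). Optimal confidence bands for shape-restricted curves. *Bernoulli* 9.
- Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* 19.
- Garnett, J. B. (1981). *Bounded Analytic Functions*. Academic Press.
- Groeneboom, P. and Wellner, J. A. (1992). *Information Bounds and Nonparametric Maximum Likelihood Estimation*. Birkhäuser.
- Halgreen, C. (1979). Self-decomposability of the generalized inverse Gaussian and hyperbolic distributions. *Z. Wahrsch. Verw. Gebiete* 47.
- Ingham, A. E. (1934). A note on Fourier transforms. *J. London Math. Soc.* 9.
- Jahja, M., Chin, A. and Tibshirani, R. J. (2022). Real-time estimation of COVID-19 infections: deconvolution and sensor fusion. *Statist. Sci.* 37.
- Lamm, P. K. (2000). A survey of regularization methods for first-kind Volterra equations. In *Surveys on Solution Methods for Inverse Problems*. Springer.
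- Mabon, G. (2016). Adaptive deconvolution on the nonnegative real line. Preprint hal-01076927v3.
- Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press.
- Thorin, O. (1977). On the infinite divisibility of the lognormal distribution. *Scand. Actuar. J.*
- van Es, B., Jongbloed, G. and van Zuijlen, M. (1998). Isotonic inverse estimators for nonparametric deconvolution. *Ann. Statist.* 26.
- Wiener, N. (1949). *Extrapolation, Interpolation, and Smoothing of Stationary Time Series*. MIT Press.
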